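\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pp}{\mathtt{p}}
\newcommand{\vv}{\mathtt{v}}
\newcommand{\ww}{\mathtt{w}}
\newcommand{\sg}{\mathtt{s}}
\newcommand{\uu}{\mathtt{u}}
\newcommand{\mm}{\mathtt{m}}
\newcommand{\CC}{\mathtt{C}}
\newcommand{\zz}{\mathfrak{z}}

\title{Sharp deviation bounds for quadratic forms under an exponential moment condition on a convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the moment generating function of a random vector $\xi$ be bounded by the standard Gaussian one on an arbitrary symmetric convex neighborhood of the origin. We bound the upper quantiles of every positive semidefinite quadratic form of $\xi$ by the usual Gaussian expression plus one explicit correction. The bound holds at every confidence level and needs neither independence nor truncation. None of its four leading constants can be lowered.

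For sets containing the Euclidean ball of radius $1/2$ we also prove lower bounds. They give the order of the worst-case deviation for cubes, and for every such set up to a factor depending on its type~2 constant. If such a set is an intersection of $N$ centered ellipsoids or slabs, we find the worst-case tail exponent $J$ up to an additive error $O(\log N+\log(2+J))$. Coordinatewise Bernstein conditions are treated as well.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 60F10. Secondary 60E15.

\section{Introduction}

We study upper deviations of a quadratic form $\|B\xi\|^2$ when the only information about the vector $\xi\in\R^p$ is a local bound on its moment generating function. \cite{Sp13} considered this problem under the condition
\begin{equation}\label{ball}
\log\E\exp(\gamma^\top\xi)\le\|\gamma\|^2/2,\qquad \|\gamma\|\le g .
\end{equation}
His main theorem gives a bound of Gaussian type up to a critical level and an exponential bound beyond it. Here the Euclidean ball is replaced by the unit ball of an arbitrary seminorm $\|\cdot\|_\circ$:
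\begin{equation}\label{window}
\log\E\exp(\gamma^\top\xi)\le\|\gamma\|^2/2,\qquad \|\gamma\|_\circ\le 1 .
\end{equation}
We call this unit ball the \emph{window}. For a symmetric matrix $B$ and every $x>0$, we show that with probability at least $1-3e^{-x}$
\begin{equation}\label{intro}
\|B\xi\|^2\le\tr B^2+2\sqrt{x\tr B^4}+2x\|B^2\|+\bigl(\ww\sqrt{2x}+\sg x\bigr)^2 .
\end{equation}
Here $\ww=\E\|B\varepsilon\|_\circ$ for a standard normal vector $\varepsilon$, and $\sg=\max_{\|u\|\le1}\|Bu\|_\circ$.

If the window contains the Euclidean ball of radius $1/2$, every term of \eqref{intro} is needed, except that the term with $\ww$ may be too large by a factor depending on the type~2 constant of the seminorm. If, in addition, the window is cut out by $N$ quadratic constraints, we determine the largest possible tail probability up to a factor polynomial in $N$ and in the exponent.

The closest earlier results are the following.
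\begin{itemize}
\item For $g=\infty$, \cite{HKZ12} proved \eqref{intro} without the last term.
\item Under \eqref{ball}, \cite{Sp23} obtained the same Gaussian expression for $x$ below a critical value of at most $g^2/4$.
\item For sub-exponential marginals, which corresponds to $g$ of order one, \citet[Proposition~3]{Zh24} and \citet[Corollary~1]{Ba25} bound $\|B\xi\|$ up to a constant factor. Such bounds do not locate $\|B\xi\|^2$ near $\tr B^2$.
\item Conditions involving a second norm appear in \cite{Ba10} and in \citet[Sections~6 and~7]{Sp13}. The chi-squared bounds there are restricted to an event on which that norm of $\xi$, or of its projection, is bounded. The probability of this event has to be estimated separately.
\end{itemize}

Linear regression shows why the shape of the window matters. Let the errors $\xi_1,\dots,\xi_n$ satisfy $\E(e^{t\xi_i}\mid\xi_1,\dots,\xi_{i-1})\le e^{t^2/2}$ for $|t|\le1$. Then \eqref{window} holds on the cube $[-1,1]^n$. The Gaussian likelihood ratio statistic is $\|\Pi\xi\|^2/2$, where $\Pi$ projects onto the span of the $d$ regressors. For a balanced design, the largest ball of this span inside the cube has radius $g=\sqrt{n/d}$. The condition $g^2\ge d$ used in \cite{Sp13} then reads $n\ge d^2$. By Theorem~\ref{Tlower} below, no argument based on this ball alone can give $\|\Pi\xi\|^2\le d+O(\sqrt d)$ at a fixed high confidence level unless $n\gtrsim d^{3/2}$. Using the whole cube, we obtain the chi-squared bound $d+2\sqrt{dx}+2x$ for fixed $x$ and large $d$, for every design and every $n\ge d$.

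As in \cite{HKZ12} and \cite{Sp13}, the proof averages the moment generating function over a random $\gamma$. Those papers take $\gamma$ Gaussian or truncated Gaussian, and \cite{LPC25} take it uniform on a sphere. We take a Brownian motion stopped at the boundary of the window and use Wald's likelihood ratio identity. This places no restriction on the value of $\xi$.

Section~\ref{Sgauss} fixes notation and recalls the Gaussian bound. Section~\ref{Smain} states the main inequality, and Section~\ref{Slower} the lower bounds. Section~\ref{Sexact} treats windows given by quadratic constraints. Sections~\ref{Scube} and~\ref{Sbern} deal with sup-norm constraints and Bernstein conditions. The proofs are in the Appendix.

\section{Gaussian case}\label{Sgauss}

Throughout, $B\ne0$ is a symmetric $p\times p$ matrix, $\varepsilon$ is standard normal, and
\[
\pp=\tr B^2,\qquad \vv^2=\tr B^4,\qquad \lambda=\|B^2\|,\qquad
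\zz_0(x)=\pp+2\vv\sqrt x+2\lambda x .
\]
Our $\vv^2$ is half of the quantity so denoted in \cite{Sp13}. The letter $\CC$ stands for positive absolute constants, and $\asymp$ means equality up to such constants. The following known result is the point of comparison.

\begin{theorem}[\citealp{LM00,HKZ12}]
If $\xi$ is standard normal, or satisfies \eqref{ball} with $g=\infty$, then $\P(\|B\xi\|^2>\zz_0(x))\le e^{-x}$ for all $x>0$.
\end{theorem}

We also need the Chernoff exponent for a general covariance matrix $\Sigma$. Define
\begin{equation}\label{PhiR}
\Phi_\Sigma(t)=-\tfrac12\log\det(I-tB\Sigma B),\qquad
R(\Sigma,z)=\sup_{t\ge0}\{tz/2-\Phi_\Sigma(t)\},
\end{equation}
where $\Phi_\Sigma(t)=\infty$ if $t\|B\Sigma B\|\ge1$. Write $\Phi=\Phi_I$. From $2\Phi(t)=\sum_{k\ge1}t^k\tr(B^{2k})/k$ and $\tr B^{2k}\le\lambda^{k-2}\vv^2$ for $k\ge2$, we get
\begin{equation}\label{Phibounds}
\frac{2\Phi(t)}{t}\le\pp+\frac{\vv^2}{2\rho},\qquad
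2\Phi'(t)\le\pp+\frac{\vv^2}{\rho}
\qquad\text{for } t=\frac1{\lambda+\rho},\quad\rho>0 .
\end{equation}

\section{A bound for a quadratic form}\label{Smain}

It is useful to allow an additive constant $h\ge0$ in the moment condition:
\begin{equation}\label{slack}
\log\E\exp(\gamma^\top\xi)\le\|\gamma\|^2/2+h,\qquad\|\gamma\|_\circ\le1 .
\end{equation}
The window enters the bound through
\[
\ww=\E\|B\varepsilon\|_\circ,\qquad
\sg=\max_{\|u\|\le1}\|Bu\|_\circ,\qquad
\uu(x)=\bigl(\ww\sqrt{2x}+\sg x\bigr)^2 .
\]

\begin{theorem}\label{Tmain}
Let $\|\cdot\|_\circ$ be a seminorm on $\R^p$ and let $\xi$ satisfy \eqref{slack}. Then for every $x>0$
\begin{equation}\label{main}
\P\bigl(\|B\xi\|^2\ge\zz_0(x)+\uu(x)\bigr)\le3e^{h-x}.
\end{equation}
The correction $\uu(x)$ can be dropped in the following two cases:
\begin{align}
\P\bigl(\|B\xi\|^2\ge\zz_0(x)\bigr)&\le3e^{h-x}
&&\text{if }\ \bigl(\ww+\sg\sqrt{2x}\bigr)^2\le\vv/(2\sqrt x),\label{zoneA}\\
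\P\bigl(\|B\xi\|^2\ge\zz_0(x)\bigr)&\le5e^{h-x}
&&\text{if }\ 8\uu(x)\le\vv\sqrt x+2\lambda x .\label{zoneB}
\end{align}
\end{theorem}

For the Euclidean ball, $\ww\le\sqrt\pp/g$ and $\sg=\sqrt\lambda/g$.

\begin{corollary}\label{Cball}
Under \eqref{ball}, for all $g>0$ and $x>0$,
\[
\P\Bigl(\|B\xi\|^2\ge\zz_0(x)+g^{-2}\bigl(\sqrt{2\pp x}+x\sqrt\lambda\bigr)^2\Bigr)\le3e^{-x}.
\]
\end{corollary}

For $\lambda=1$, this bound on $\|B\xi\|$ grows like $x/g$ as $x\to\infty$. The corresponding growth exceeds $2x/g$ in \citet[Theorem~4.1]{Sp13} and equals $(1+\sqrt8)x/g$ in \cite{Sp23}. For the ball, the gain over \cite{Sp23} concerns levels beyond his Gaussian zone; we do not claim to enlarge that zone.

Other variance profiles are handled by rescaling. Suppose that $\log\E\exp(\gamma^\top\xi)\le\|V\gamma\|^2/2$ for $\|\gamma\|_\circ\le1$, with $V$ positive definite, and let $Q$ be any nonzero matrix with $p$ columns. Applied to $V^{-1}\xi$, Theorem~\ref{Tmain} bounds $\|Q\xi\|^2$. The values $\pp,\vv,\lambda$ are then computed from $QV^2Q^\top$ in place of $B^2$, and $\ww,\sg$ from $Q^\top$ in place of $B$.

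\section{Lower bounds and the worst-case quantile}\label{Slower}

To treat windows and Bernstein conditions together, fix $\delta\colon\R^p\to[0,\infty]$ and consider
\begin{equation}\label{delta}
\log\E\exp(\gamma^\top\xi)\le\|\gamma\|^2/2+\delta(\gamma),\qquad\gamma\in\R^p .
\end{equation}
Condition \eqref{window} is the case where $\delta=0$ on the window and $\delta=\infty$ outside it. The worst-case quantile is
\[
\zz^*(x)=\sup\bigl\{z:\ \P(\|B\xi\|^2\ge z)\ge e^{-x}\text{ for some $\xi$ satisfying \eqref{delta}}\bigr\}.
\]
All our lower bounds assume
\begin{equation}\label{reg}
\delta(\gamma)\le1/8\qquad\text{for }\|\gamma\|\le1/2 .
\end{equation}
For a window, this says that it contains the ball of radius $1/2$. Some such assumption is needed. Indeed, \eqref{window} implies $\E\|B\xi\|^2\le\pp$, and hence $\zz^*(x)\le e^x\pp$, however small the window is.

Let $T\ge1$ be a (Gaussian) type~2 constant of the seminorm. This means that
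$\E\|\sum_k\varepsilon_k\gamma_k\|_\circ^2\le T^2\sum_k\|\gamma_k\|_\circ^2$
for all finite families $(\gamma_k)$. One can take $T=1$ for ellipsoids, and $T=\CC\sqrt q$ for $\ell_q$ and Schatten $q$-norms with $2\le q<\infty$. Define also
\[
\mm^2=\max\bigl\{\tr(B^2D):\ D\succeq0,\ \ \gamma^\top D\gamma\le\|\gamma\|_\circ^2\text{ for all }\gamma\bigr\}.
\]

\begin{theorem}\label{Tlower}
Let $x>0$. Suppose that $\delta$ satisfies \eqref{reg} and that $\delta(\gamma)\ge x\|\gamma\|_\circ^2$ whenever $\|\gamma\|_\circ>1$. Then some $\xi$ satisfying \eqref{delta} has
\[
\P\Bigl(\|B\xi\|^2\ge\pp+\max\bigl\{\vv\sqrt x,\ 2\lambda x,\ 2\mm^2x,\ \sg^2x^2\bigr\}\Bigr)\ge e^{-x}/22 .
\]
Moreover, $\mm\ge\ww/T$.
\end{theorem}

For a window and its own seminorm, the growth assumption on $\delta$ holds automatically.

It follows that \eqref{main} becomes false if any one of $2\vv\sqrt x$, $2\lambda x$, $\ww\sqrt{2x}$, $\sg x$ is multiplied by a constant smaller than one, even if $3$ is replaced by another constant. For the first two, take $\xi$ standard normal, the zero seminorm and $B=I$, with $p\to\infty$ and $p=1$ respectively, and then let $x\to\infty$. For the last two, take the same limits in Theorem~\ref{Tlower} with the Euclidean unit ball as window. In that case $\mm^2=p\ge\ww^2$ and $\sg=1$.

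The same example gives $\P(\|\xi\|^2\ge3p)\ge1/(22e)$ with $g=1$ in every dimension. Hence the linear majorant in Theorem~2.4 of \cite{Sp23}, which has no term $\sqrt{\pp x}/g$, cannot hold without a restriction on $g$.

\begin{corollary}\label{Ctwo}
Let $\delta$ be even, convex and lower semicontinuous, satisfy \eqref{reg}, and obey $\delta(t\gamma)\ge t^2\delta(\gamma)$ for $t\ge1$. Given $x\ge4$, compute $\ww,\sg,T$ for the seminorm whose unit ball is $\{\delta\le x\}$. Then
\[
\CC^{-1}\bigl(\vv\sqrt x+\lambda x+T^{-2}\ww^2x+\sg^2x^2\bigr)
\le\zz^*(x)-\pp\le
\CC\bigl(\vv\sqrt x+\lambda x+\ww^2x+\sg^2x^2\bigr).
\]
\end{corollary}

The two sides agree up to constants if $T$ is bounded, and also if $\sg^2x\ge\ww^2$. Section~\ref{Scube} shows that the upper bound has the right order for cubes too, but not for every window.

\section{The tail exponent under quadratic constraints}\label{Sexact}

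A more precise answer is available when
\begin{equation}\label{ellip}
\|\gamma\|_\circ^2=\max_{j\le N}\gamma^\top D_j\gamma,\qquad D_1,\dots,D_N\succeq0 .
\end{equation}
This covers ellipsoids, products of balls and all symmetric polytopes. With $R$ from \eqref{PhiR}, put
\[
J(z)=\min_{j\le N}\ \inf_{\beta\ge0}\bigl\{\beta+R(I+2\beta D_j,\,z)\bigr\}.
\]

\begin{theorem}\label{Texact}
Assume \eqref{ellip}, fix $z>0$ and write $J=J(z)$. Every $\xi$ satisfying \eqref{window} obeys
\[
\P(\|B\xi\|^2\ge z)\le\bigl(1+eN\lceil2J\rceil\bigr)e^{-J}.
\]
If the window contains the Euclidean ball of radius $1/2$, then some $\xi$ satisfying \eqref{window} has
\[
\P(\|B\xi\|^2\ge z)\ge\frac{e^{-J}}{\CC(1+J)} .
\]
\end{theorem}

For such windows, the logarithm of the largest tail probability is therefore
\[
-J+O\bigl(\log N+\log(2+J)\bigr),
\]
uniformly in $p$, $B$, $z$ and the $D_j$. A nearly extremal vector is Gaussian with covariance $I+2\beta D_j$ on an event of probability about $e^{-\beta}$, and is zero otherwise. At this precision only one of the $N$ constraints matters for each $z$.

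\section{A chi-squared bound with sup-norm constraints}\label{Scube}

Let the window be the cube $\|\gamma\|_\infty\le g$. Write $b=(b_1,\dots,b_p)$ for the diagonal of $B^2$, and $b^*=\max_ib_i$.

\begin{theorem}\label{Tcube}
Let $\xi$ satisfy \eqref{window} with $\|\gamma\|_\circ=\|\gamma\|_\infty/g$.
\begin{enumerate}
\item[(i)] For each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, such that for all $x>0$
\[
\P\Bigl(\|B\xi\|^2\ge\zz_0(x)+g^{-2}\bigl\{(1+\epsilon)b^*x^2+C_\epsilon\vv\bigr\}\Bigr)\le3e^{-x}.
\]
\item[(ii)] If $B$ is an orthogonal projector of rank $d$ and $56\sqrt x\,\{x+\log(ed)\}\le g^2\sqrt d$, then
$\P(\|B\xi\|^2\ge d+2\sqrt{dx}+2x)\le3e^{-x}$.
\item[(iii)] For $g\ge1/2$ and $x\ge4$, the worst-case quantile satisfies
\[
\zz^*(x)-\pp\asymp\vv\sqrt x+\lambda x+b^*x^2/g^2 .
\]
\end{enumerate}
\end{theorem}

For independent sub-exponential coordinates, upper bounds of the order in (iii) with $g\asymp1$ are known; see \cite{La99} and \cite{GSS21}. Thus, for positive forms and deviations above $\pp$, the moment bound on the cube suffices and independence is not needed. Part (ii) gives the regression statement of the Introduction.

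Part (i) also shows that the factor $T^{-2}$ cannot be deleted from Corollary~\ref{Ctwo}. Take $p=k^2$, $B=I$ and the window $\|\gamma\|_1\le k$, so that $\ww^2\asymp p$. Each of $k$ disjoint blocks of $k$ coordinates satisfies the cube condition with $g=1$. A union bound over the blocks gives $\zz^*(x)-p=o(p)$ for fixed $x$. We do not determine the exact order for windows of this kind.

\section{A bound under Bernstein conditions}\label{Sbern}

Finally, suppose that
\begin{equation}\label{bern}
\log\E\exp(\gamma^\top\xi)\le\sum_{i=1}^p\frac{\gamma_i^2}{2(1-c|\gamma_i|)},\qquad c\|\gamma\|_\infty<1 .
\end{equation}
This holds if the coordinates are independent and satisfy the one-dimensional Bernstein bound. It also holds if they satisfy that bound conditionally on the past.

\begin{theorem}\label{Tbern}
For $0<c\le1$ and $x\ge4$, the worst-case quantile under \eqref{bern} satisfies
\[
\zz^*(x)-\pp\asymp\vv\sqrt x+\lambda x+(c^2x)^{1/3}\|b\|_{3/2}+c^2b^*x^2 .
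\]
\end{theorem}

The truncated bounds for projectors in \cite{Ba10} and \citet[Section~7]{Sp13} have a leading term of at least $2\pp$ in this normalization. Here the leading term is $\pp$ and there is no truncation. In contrast to the cube, dependence now has a cost. For $B=I$, $c=1$ and fixed $x$, the worst-case deviation has order $p^{2/3}$. For independent coordinates, Chebyshev's inequality gives $O(p^{1/2})$.

\appendix

\section{Proof of Theorem~\ref{Tmain}}\label{Amain}

Let $W$ be a standard Brownian motion in $\R^p$ with filtration $(\mathcal F_t)$. For a fixed level $z>0$ put
\[
X_t=BW_t,\qquad
\tau_r=\inf\{t:\|X_t\|_\circ\ge r\},\qquad
H_t=\exp\bigl(\|X_t\|^2/2-zt/2\bigr).
\]
The first step removes $\xi$ from the problem.

\begin{lemma}\label{Lstop}
Assume \eqref{slack}. For $0<\mu<1/\lambda$,
\begin{align}
e^{-h}\,\P(\|B\xi\|^2\ge z)&\le e^{\Phi(\mu)-\mu z/2}+\E\bigl[H_{\tau_1};\,\tau_1\le\mu\bigr],\label{stop1}\\
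e^{-h}\,\P(\|B\xi\|^2\ge z)&\le e^{\Phi(\mu)-\mu z/2}+2\,\E\bigl[H_{\tau_{1/2}};\,\tau_{1/2}\le\mu/2\bigr].\label{stop2}
\end{align}
\end{lemma}

\begin{proof}
For $y\in\R^p$, let $\P_y$ be the law of Brownian motion on $[0,\mu]$ with drift $By$. For a stopping time $\tau\le\mu$, its density on $\mathcal F_\tau$ with respect to Wiener measure is $\exp(y^\top X_\tau-\tau\|By\|^2/2)$. Define a measure on paths by
\[
\M(F)=\int_{\|By\|^2\ge z}\P_y(F)\,\P(\xi\in dy).
\]
Its total mass is $\P(\|B\xi\|^2\ge z)$. Suppose that $F\in\mathcal F_\tau$ and $\|X_\tau\|_\circ\le1$ on $F$. Tonelli's theorem and \eqref{slack} with $\gamma=X_\tau$ give
\begin{equation}\label{MF}
\M(F)\le\E\Bigl[e^{-z\tau/2}\int e^{y^\top X_\tau}\,\P(\xi\in dy);\,F\Bigr]\le e^h\,\E[H_\tau;F].
\end{equation}
Taking $\tau=\mu$, we get $\M(\|X_\mu\|_\circ\le1)\le e^h\E H_\mu=e^{h+\Phi(\mu)-\mu z/2}$.

The complementary event is contained in $\{\tau_1\le\mu\}$, where $\|X_{\tau_1}\|_\circ=1$ by continuity. So \eqref{MF} with $\tau=\tau_1\wedge\mu$ proves \eqref{stop1}.

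Under each $\P_y$, the vectors $X_{\mu/2}$ and $X_\mu-X_{\mu/2}$ have the same law. Hence
\[
\M(\|X_\mu\|_\circ>1)\le2\,\M(\|X_{\mu/2}\|_\circ>1/2)\le2\,\M(\tau_{1/2}\le\mu/2).
\]
Now \eqref{MF} with $\tau=\tau_{1/2}\wedge(\mu/2)$ proves \eqref{stop2}.
\end{proof}

The next observation will be used twice. Let $\Sigma\succeq0$, let $t\|B\Sigma B\|<1$, and let $\tau$ be a stopping time. On $\{\tau\le t\}$,
\begin{equation}\label{markov}
\E\bigl[\exp(X_t^\top\Sigma X_t/2)\,\big|\,\mathcal F_\tau\bigr]
\ge\exp\bigl\{X_\tau^\top\Sigma X_\tau/2+\Phi_\Sigma(t-\tau)\bigr\}.
\end{equation}
Indeed, given $\mathcal F_\tau$, the increment $Z=X_t-X_\tau$ is $\mathcal N(0,(t-\tau)B^2)$. By its symmetry, the cross factor $\exp(X_\tau^\top\Sigma Z)$ may be replaced by $\cosh(X_\tau^\top\Sigma Z)\ge1$.

\begin{lemma}\label{Lexit}
Let $r>0$, $0<t<1/\lambda$ and $\theta=1-t\lambda$. Suppose that $\alpha=z-2\Phi'(t)\ge0$. With $\zeta=\|B\varepsilon\|_\circ$,
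\[
\E[H_{\tau_r};\,\tau_r\le t]\le
2\,\E\Bigl[\exp\Bigl(-\frac{\alpha r^2\theta}{2\zeta^2}\Bigr);\ \zeta^2\ge r^2\theta/t\Bigr].
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau_r$ and define a probability measure by $d\Q=\exp\{\|X_t\|^2/2-\Phi(t)\}\,d\P$. By \eqref{markov} with $\Sigma=I$ and the convexity of $\Phi$,
\begin{equation}\label{tilt}
\E[H_\tau;\tau\le t]
\le\E_\Q\bigl[e^{-z\tau/2+\Phi(t)-\Phi(t-\tau)};\tau\le t\bigr]
\le\E_\Q\bigl[e^{-\alpha\tau/2};\tau\le t\bigr].
\end{equation}

Split $W$ on $[0,t]$ into its endpoint and an independent Brownian bridge. Under $\Q$ the two parts remain independent and the bridge keeps its law. The endpoint becomes centered Gaussian with covariance $t(I-tB^2)^{-1}\preceq(t/\theta)I$. Therefore the $\P$-law of $W/\sqrt\theta$ is the convolution of the $\Q$-law of $W$ with a centered Gaussian law.

By the inequality of \cite{An55}, such a convolution can only decrease the measure of a symmetric convex set of paths. We combine this with L\'evy's maximal inequality. For $t'\le t$,
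\[
\Q(\tau\le t')
\le\P\Bigl(\max_{[0,t']}\|X\|_\circ\ge r\sqrt\theta\Bigr)
\le2\,\P\bigl(\|X_{t'}\|_\circ\ge r\sqrt\theta\bigr)
=2\,\P\bigl(r^2\theta/\zeta^2\le t'\bigr).
\]
The function $\tau\mapsto e^{-\alpha\tau/2}\mathbf 1(\tau\le t)$ is a positive mixture of the indicators $\mathbf 1(\tau\le t')$ with $t'\le t$. Integrating the last display and using \eqref{tilt} gives the claim.
\end{proof}

The variable $\zeta$ is an $\sg$-Lipschitz function of $\varepsilon$ with mean $\ww$. Gaussian concentration \citep[Theorem~5.5]{BLM13} gives, for $\nu\ge0$,
\begin{equation}\label{conc}
\log\E e^{\nu\zeta}\le\nu\ww+\nu^2\sg^2/2 .
\end{equation}

\begin{lemma}\label{Llap}
If $\sg>0$, then $\E\exp\{-\uu(x)/(2\zeta^2)\}\le e^{-x}$.
\end{lemma}

\begin{proof}
Write $u=\uu(x)$. Choose $\nu>0$ with $\nu(\ww+\nu\sg^2)^3=u$, and put $m=\ww+\nu\sg^2$. The tangent line at $m$ to the concave function $-u/(2\zeta^2)$ gives
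\[
-u/(2\zeta^2)\le-u/(2m^2)+\nu(\zeta-m).
\]
By \eqref{conc}, the expectation is at most $e^{-x_1-x_2}$, where $x_1=u/(2m^2)$ and $x_2=\nu^2\sg^2/2$. Furthermore,
\[
\sqrt{\uu(x)}=m\sqrt{2x_1}=\ww\sqrt{2x_1}+2\sg\sqrt{x_1x_2}\le\sqrt{\uu(x_1+x_2)} .
\]
Since $\uu$ is strictly increasing, $x_1+x_2\ge x$.
\end{proof}

We now prove the theorem. For $u\ge0$ put
\[
z=\zz_0(x)+u,\qquad\rho=\frac{\vv}{2\sqrt x}+\frac{u}{2x},\qquad\mu=\frac1{\lambda+\rho}.
\]
Since $\vv^2/(2\rho)\le\vv\sqrt x$, the bounds \eqref{Phibounds} give
\[
\frac{\mu z}2-\Phi(\mu)\ge\frac\mu2\bigl(\vv\sqrt x+2\lambda x+u\bigr)=x,
\qquad z-2\Phi'(\mu)\ge2\lambda x+u .
\]
Thus the first term on the right of \eqref{stop1} and \eqref{stop2} is at most $e^{-x}$. If $\sg=0$, the second terms vanish. Assume now that $\sg>0$.

For \eqref{main}, take $u=\uu(x)$ and apply Lemma~\ref{Lexit} with $r=1$ and $t=\mu$. Here $\theta=\rho/(\lambda+\rho)\ge u/(2\lambda x+u)$, so $\alpha\theta\ge\uu(x)$. By Lemma~\ref{Llap}, the second term of \eqref{stop1} is at most $2e^{-x}$.

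For \eqref{zoneA}, take $u=0$, $r=1$ and $t=\mu$. Then $\theta/t=\rho\ge(\ww+\sg\sqrt{2x})^2$. By Lemma~\ref{Lexit} and \eqref{conc}, the second term of \eqref{stop1} is at most $2\P(\zeta\ge\ww+\sg\sqrt{2x})\le2e^{-x}$.

For \eqref{zoneB}, take $u=0$, $r=1/2$ and $t=\mu/2$. Then $\theta\ge1/2$ and $1/t-\lambda\ge2\rho=\vv/\sqrt x$. So \eqref{Phibounds} gives $\alpha\ge\vv\sqrt x+2\lambda x\ge8\uu(x)$, and hence $\alpha r^2\theta\ge\uu(x)$. By Lemmas~\ref{Lexit} and~\ref{Llap}, the second term of \eqref{stop2} is at most $4e^{-x}$. \qed

\section{Proof of Theorem~\ref{Tlower} and Corollary~\ref{Ctwo}}

We first build vectors that violate \eqref{delta} by at most $x$, and then mix them with an atom at zero. Such a mixture appears in the counterexample that \cite{Ba10} attributes to J.~Kahn. Write $\psi(\gamma)=\|\gamma\|^2/2+\delta(\gamma)$.

\begin{lemma}\label{Lthin}
Assume \eqref{reg} and let $x\ge0$. Let $\eta$ be a symmetric vector with $\log\E\exp(\gamma^\top\eta)\le x+\psi(\gamma)$ for all $\gamma$. Let $\xi=\eta$ on an independent event of probability $q=e^{-x}/11$, and $\xi=0$ otherwise. Then $\xi$ satisfies \eqref{delta}.
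\end{lemma}

\begin{proof}
We have $\E e^{\gamma^\top\xi}=1+q\,\E\{\cosh(\gamma^\top\eta)-1\}$. If $\|\gamma\|\ge1/2$, this is at most $1+e^{\psi(\gamma)}/11\le e^{\psi(\gamma)}$, because $e^{\psi(\gamma)}\ge e^{1/8}>1.1$.

If $0<\|\gamma\|<1/2$, use $\cosh(ts)-1\le t^2(\cosh s-1)$ with $t=2\|\gamma\|\le1$. By \eqref{reg}, $\psi(\gamma/t)\le1/4$. Therefore
\[
\E e^{\gamma^\top\xi}\le1+4\|\gamma\|^2e^{1/4}/11\le1+\|\gamma\|^2/2\le e^{\psi(\gamma)} .\qedhere
\]
\end{proof}

For each of the four terms in the maximum, it now suffices to find such an $\eta$ for which $\|B\eta\|^2-\pp$ reaches that term with probability at least $1/2$. Let $r_0,r_1,\dots,r_p$ be independent random signs. Let $e_i$ be orthonormal eigenvectors of $B^2$ with eigenvalues $a_i$, where $a_1=\lambda$. The growth assumption on $\delta$ implies
\begin{equation}\label{growth}
x\max(1,\|\gamma\|_\circ^2)\le x+\delta(\gamma).
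\end{equation}

\emph{The terms $\vv\sqrt x$ and $2\lambda x$.} The convex conjugate of $\log\cosh$ is infinite outside $[-1,1]$. On that interval it equals $\sum_{l\ge1}m^{2l}/\{2l(2l-1)\}\ge m^2/2+m^4/12$. Hence for $d\ge0$ and all real $t$,
\[
\log\cosh\bigl(t\sqrt{1+d}\bigr)-\frac{t^2}2
\le\max_{|m|\le1}\Bigl(\frac{dm^2}2-\frac{m^4}{12}\Bigr)
\le\min\Bigl(\frac{3d^2}4,\frac d2\Bigr).
\]
The vector $\eta=\sum_i\sqrt{1+d_i}\,r_ie_i$ has $\|B\eta\|^2=\pp+\sum_ia_id_i$. The choice $d_i=a_i\sqrt x/\vv$ gives the first term. The choice $d_1=2x$, $d_i=0$ for $i>1$, gives the second. In both cases $\log\E e^{\gamma^\top\eta}\le\|\gamma\|^2/2+x$.

\emph{The term $2\mm^2x$.} Let $D$ attain the maximum defining $\mm^2$, and put $\Sigma=I+2xD$. Let $f_i$ be orthonormal eigenvectors of $\Sigma^{1/2}B^2\Sigma^{1/2}$, and take $\eta=\Sigma^{1/2}\sum_ir_if_i$. Then $\|B\eta\|^2=\tr(B^2\Sigma)=\pp+2\mm^2x$. By \eqref{growth}, $\log\E e^{\gamma^\top\eta}\le\gamma^\top\Sigma\gamma/2\le x+\psi(\gamma)$.

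\emph{The term $\sg^2x^2$.} Choose a unit vector $u$ with $\|Bu\|_\circ=\sg$. By the Hahn--Banach theorem, there is $y$ with $y^\top Bu=\sg$ and $|y^\top\gamma|\le\|\gamma\|_\circ$ for all $\gamma$. In particular $\|By\|\ge\sg$. Take $\eta=\sum_{i\ge1}r_ie_i+r_0xy$. By \eqref{growth},
\[
\log\E e^{\gamma^\top\eta}\le\|\gamma\|^2/2+x\|\gamma\|_\circ\le x+\psi(\gamma).
\]
The cross term in $\|B\eta\|^2$ is symmetric, so $\|B\eta\|^2\ge\pp+\sg^2x^2$ with probability at least $1/2$.

\emph{The bound $\ww\le T\mm$.} This is the classical comparison of Gaussian and $2$-summing norms under type~2; see \cite{TJ89}. We include the argument. Let $\mathcal K$ be the set of symmetric matrices $M$ such that $M\preceq\sum_k\gamma_k\gamma_k^\top$ for some finite family with $\sum_k\|\gamma_k\|_\circ^2\le1$. This set is convex and contains $0$. Fix $\kappa>\mm$.

Suppose that $B^2/\kappa^2$ is not in the closure of $\mathcal K$. Then some symmetric $D$ satisfies $\tr(DM)\le1<\tr(DB^2)/\kappa^2$ for all $M\in\mathcal K$. Testing negative semidefinite $M$ gives $D\succeq0$. Testing $M=\gamma\gamma^\top$ with $\|\gamma\|_\circ\le1$ gives $\gamma^\top D\gamma\le\|\gamma\|_\circ^2$ by homogeneity. This contradicts $\kappa>\mm$.

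Hence, for every $\epsilon>0$, some such family satisfies $B^2/\kappa^2\preceq\sum_k\gamma_k\gamma_k^\top+\epsilon I$. By Jensen's inequality, the mean of a seminorm of a centered Gaussian vector increases with its covariance. So $\ww/\kappa\le T+\sqrt\epsilon\,\E\|\varepsilon\|_\circ$. Letting $\epsilon\downarrow0$ and $\kappa\downarrow\mm$ completes the proof of the theorem.

\emph{Proof of the corollary.} The set $\{\delta\le x\}$ is a closed symmetric convex neighborhood of $0$, so it is the unit ball of a seminorm. Condition \eqref{slack} holds with $h=x$. Apply \eqref{main} with $3x$ in place of $x$. Since $3e^{-2x}<e^{-x}$, we get $\zz^*(x)\le\zz_0(3x)+\uu(3x)$, which gives the upper bound.

If $1\le t<\|\gamma\|_\circ$, then $\delta(\gamma)\ge t^2\delta(\gamma/t)\ge t^2x$. Thus $\delta(\gamma)\ge x\|\gamma\|_\circ^2$ outside the unit ball. Theorem~\ref{Tlower} therefore applies with $x-\log22\ge x/5$ in place of $x$, and gives the lower bound. \qed

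\section{Proof of Theorem~\ref{Texact}}

We keep the notation of Appendix~\ref{Amain} and write $\tau=\tau_1$.

\emph{Upper bound.} We may assume $J>0$. Then $R(I,z)\ge J>0$, so $z>\pp$. The concave function $tz/2-\Phi(t)$ increases from $0$ to $R(I,z)$ on the interval where $2\Phi'(t)\le z$. Choose $\mu$ in this interval with $\mu z/2-\Phi(\mu)=J$.

The power series of $\Phi(t)-t\pp/2$ has nonnegative coefficients and starts at $t^2$. Therefore
\[
\Phi(\mu)-\mu\pp/2\le\tfrac\mu2\{\Phi'(\mu)-\pp/2\}\le\mu(z-\pp)/4,
\]
which implies $J\ge\mu(z-\pp)/4$. With $K=\lceil2J\rceil$ and $t_k=k\mu/K$, we obtain
\begin{equation}\label{mesh}
(t_k-t_{k-1})(z-\pp)/2\le1 .
\end{equation}
The event $\{\tau\le\mu\}$ is covered by the $NK$ events
\[
F_{jk}=\{t_{k-1}<\tau\le t_k,\ X_\tau^\top D_jX_\tau=1\}\in\mathcal F_\tau .
\]
By \eqref{stop1}, it suffices to prove $\E[H_\tau;F_{jk}]\le e^{1-J}$.

If $BD_jB=0$, then $F_{jk}$ is empty. Otherwise put $\Sigma=I+2\beta D_j$ and consider
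\[
2\Phi_\Sigma'(t_k)=\tr\bigl\{B\Sigma B(I-t_kB\Sigma B)^{-1}\bigr\}
\]
as a function of $\beta$. It is continuous, is at most $z$ at $\beta=0$, and tends to infinity as $t_k\|B\Sigma B\|\uparrow1$. Choose $\beta\ge0$ at which it equals $z$. By concavity in $t$, we then have $t_kz/2-\Phi_\Sigma(t_k)=R(\Sigma,z)$.

On $F_{jk}$ we have $\|X_\tau\|^2/2=X_\tau^\top\Sigma X_\tau/2-\beta$. Also $\Phi_\Sigma(t_k-\tau)\ge(t_k-\tau)\pp/2$. So \eqref{markov} and \eqref{mesh} give
\[
\E[H_\tau;F_{jk}]
\le\exp\{1-\beta-t_kz/2+\Phi_\Sigma(t_k)\}
=e^{1-\beta-R(\Sigma,z)}\le e^{1-J}.
\]

\emph{Lower bound.} We need a reverse Chernoff inequality that is uniform in the weights. Its proof uses Cram\'er's change of measure.

\begin{lemma}\label{Lrev}
Let $\eta\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq I$, and write $R=R(\Sigma,z)$. Then $\P(\|B\eta\|^2\ge z)\ge e^{-R}/\{\CC(1+R)\}$.
\end{lemma}

\begin{proof}
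Let $a_i$ be the eigenvalues of $B\Sigma B$. For $z\le\sum_ia_i$ we have $R=0$, so it is enough to treat $z\ge\sum_ia_i$. Choose $t\in[0,1/\max_ia_i)$ such that the numbers $\tilde a_i=a_i/(1-ta_i)$ sum to $z$. Put
\[
\sigma^2=2\sum_i\tilde a_i^2,\qquad Y=\sigma^{-1}\sum_i\tilde a_i(\varepsilon_i^2-1).
\]
Exponential tilting gives
\begin{equation}\label{cramer}
\P(\|B\eta\|^2\ge z)=e^{-R}\,\E\bigl[e^{-t\sigma Y/2};\,Y\ge0\bigr].
\end{equation}
Write $y_i=t\tilde a_i$ and $\ell=(\sum_iy_i^2)^{1/2}$. Then
\[
R=\frac12\sum_i\{y_i-\log(1+y_i)\}\ge\frac14\sum_i\frac{y_i^2}{1+y_i}\ge\frac{\ell^2}{4(1+\ell)}\ge\frac{\ell-1}4 .
\]
Hence $t\sigma/2=\ell/\sqrt2\le1+4R$.

Next, $\E Y=0$, $\E Y^2=1$ and $\E Y^4\le15$. H\"older's inequality gives $\E|Y|\ge15^{-1/2}$, so $\E Y_+=\E Y_->1/8$. Also $\E[|Y|;|Y|>8]\le15/8^3<1/32$. It follows that
\[
\P(1/16\le\pm Y\le8)\ge\tfrac18\bigl(\tfrac18-\tfrac1{16}-\tfrac1{32}\bigr)=2^{-8}.
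\]
The law of $Y$ is a shifted convolution of gamma laws and is therefore self-decomposable. Every self-decomposable law is unimodal \citep{Ya78}. So the density of $Y$ is at least $2^{-11}$ on $(-1/16,1/16)$. The expectation in \eqref{cramer} is thus at least
\[
2^{-11}\int_0^{1/16}e^{-(1+4R)y}\,dy\ge\frac1{\CC(1+R)} .\qedhere
\]
\end{proof}

Choose $j$ and $\beta$ such that $\Sigma=I+2\beta D_j$ satisfies $\beta+R(\Sigma,z)\le J+1$. On the window, $\eta\sim\mathcal N(0,\Sigma)$ has $\log\E e^{\gamma^\top\eta}\le\|\gamma\|^2/2+\beta$. Lemma~\ref{Lthin} with $x=\beta$ yields a vector $\xi$ that satisfies \eqref{window} and
\[
\P(\|B\xi\|^2\ge z)=\frac{e^{-\beta}}{11}\,\P(\|B\eta\|^2\ge z).
\]
Lemma~\ref{Lrev} finishes the proof. \qed

\section{Proof of Theorem~\ref{Tcube}}

For the cube, $\sg^2=b^*/g^2$. Put $M=\sum_i(b_i/b^*)^2\ge1$ and $L=\max(4,2\log M)$. The $i$th coordinate of $B\varepsilon$ has variance $b_i$, and $(\E|\varepsilon_1|^L)^{1/L}\le\sqrt L$. Hence
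\begin{equation}\label{maxG}
\E\|B\varepsilon\|_\infty\le\sqrt L\,\Bigl(\sum_ib_i^{L/2}\Bigr)^{1/L}\le\sqrt{b^*L}\,M^{1/L}\le\sqrt{eb^*L}.
\end{equation}
Moreover, $b^*L^2\le\CC b^*\sqrt M=\CC\|b\|\le\CC\vv$. For any $\kappa>0$, the inequality $exL\le\kappa x^2+e^2L^2/(4\kappa)$ now gives
\begin{equation}\label{absorb}
x\,(\E\|B\varepsilon\|_\infty)^2\le\kappa b^*x^2+\CC\vv/\kappa .
\end{equation}

For (i), use $\uu(x)\le(1+\epsilon/2)\sg^2x^2+2(1+2/\epsilon)\ww^2x$. Apply \eqref{absorb} with $\kappa$ defined by $2(1+2/\epsilon)\kappa=\epsilon/2$, and then \eqref{main}.

For (ii), we have $\vv=\sqrt d$, $b^*\le1$ and $M\le d/b^*$. Hence $b^*L\le5+2\log d$. By \eqref{maxG},
\[
\bigl(\ww+\sg\sqrt{2x}\bigr)^2\le g^{-2}\{2e(5+2\log d)+4x\}\le28g^{-2}\{x+\log(ed)\}.
\]
So \eqref{zoneA} applies.

For (iii), the upper bound is (i) with $\epsilon=1$ and $2x$ in place of $x$. Here $\vv/g^2\le2\vv\sqrt x$ by the assumptions on $g$ and $x$. The lower bound is Theorem~\ref{Tlower} with $x-\log22\ge x/5$ in place of $x$. \qed

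\section{Proof of Theorem~\ref{Tbern}}

Condition \eqref{bern} is \eqref{delta} with
\[
\delta(\gamma)=\sum_i\frac{c|\gamma_i|^3}{2(1-c|\gamma_i|)}\quad\text{if }c\|\gamma\|_\infty<1,
\qquad\delta(\gamma)=\infty\quad\text{otherwise}.
\]
For $c\le1$ and $\|\gamma\|\le1/2$ we have $\delta(\gamma)\le\|\gamma\|^2/2$, so \eqref{reg} holds.

\emph{Upper bound.} Take $\|\gamma\|_\circ=\max\{2c\|\gamma\|_\infty,\ (c/x)^{1/3}\|\gamma\|_3\}$. On its unit ball, $\delta(\gamma)\le c\|\gamma\|_3^3\le x$. So \eqref{slack} holds with $h=x$, and \eqref{main} gives $\zz^*(x)\le\zz_0(3x)+\uu(3x)$.

We have $(\E\|B\varepsilon\|_3)^2\le(\E\|B\varepsilon\|_3^3)^{2/3}\le\CC\|b\|_{3/2}$. Together with \eqref{absorb} and $c\le1$, this yields
\[
\ww^2x\le\CC\bigl\{c^2b^*x^2+\vv+(c^2x)^{1/3}\|b\|_{3/2}\bigr\}.
\]
For a unit vector $u$, $\|Bu\|_3^3\le\|Bu\|_\infty\|Bu\|^2\le\lambda\sqrt{b^*}$. Therefore
\[
\sg^2x^2\le4c^2b^*x^2+(c^2b^*x^2)^{1/3}(\lambda x)^{2/3}\le5c^2b^*x^2+\lambda x .
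\]
These two estimates give the upper bound.

\emph{Lower bound.} Take instead $\|\gamma\|_\circ=\max\{c\|\gamma\|_\infty,\ (c/(2x))^{1/3}\|\gamma\|_3\}$. If $\|\gamma\|_\circ>1$, then either $\delta(\gamma)=\infty$ or
\[
\delta(\gamma)\ge c\|\gamma\|_3^3/2=x\|\gamma\|_\circ^3\ge x\|\gamma\|_\circ^2 .
\]
For this norm, $\sg^2\ge c^2b^*$. By H\"older's inequality, $D=(c/(2x))^{2/3}\operatorname{diag}(d_1,\dots,d_p)$ is admissible in the definition of $\mm^2$ whenever $d_i\ge0$ and $\sum_id_i^3=1$. Maximizing over the $d_i$ gives $\mm^2\ge(c/(2x))^{2/3}\|b\|_{3/2}$. Theorem~\ref{Tlower}, applied with $x-\log22\ge x/5$ in place of $x$, completes the proof. \qed

\end{document}
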